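# Dimension-Free Abstractions for Context-Triggered Temporal Logic Control of Linear Systems with Few Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis for disturbed discrete-time linear systems against linear temporal logic (LTL) specifications with an adversarial context. We assume that at most $p$ quadratic inequalities describe the constraints and labelled regions, that the disturbance has full support in a convex set, and that a number $\gamma$ bounds the normalized data, including the response of a stabilizing gain. For every margin $\delta>0$ we construct a finite abstraction whose size depends only on $p$, $\gamma$ and $\delta$, and not on the dimensions of the state, the input or the disturbance. The abstraction is sound for every LTL specification and complete for those realizable with margin $\delta$, both almost surely and in the worst case. For fixed parameters and specification, synthesis takes $O(n^3)$ operations in dimension $n$, with a very large constant. The proof shows that every such system has enough approximate symmetries to split its state space into boundedly many orbits. If a high-dimensional cube is admitted as the disturbance set, the problem is coNP-hard at a fixed margin.

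## 1. Introduction

Synthesis from temporal logic for continuous systems faces a conflict between completeness and dimension. Grid abstractions handle reactive specifications and find a controller whenever a robust one exists [3, 4], but an $\varepsilon$-net of the unit ball in $\mathbb R^n$ has at least $\varepsilon^{-n}$ points. Certificates and model predictive control (MPC) need no grid, but may fail on tasks that have a solution.

As an example, take the robot of Bahari Kordabad, Nayak, Soudjani and Schmuck [1]. It must reach and remain in whichever target the environment requests, while avoiding obstacles that depend on the context. Now let its state, input and disturbance all have dimension $n$, and let the targets, obstacles and constraints be a few ellipsoids with unrelated axes. Every coordinate matters, and the free space is not convex. Must a complete abstraction grow with $n$?

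We show that it need not. Two distant states can behave alike because an orthogonal matrix maps one to the other and nearly commutes with all the system data. We prove that a bounded number of quadratic tests detects such pairs. Moreover, the matrix can be deformed to the identity along a short path of matrices of the same kind. A controller can therefore jump between equivalent states in a virtual model and undo the jumps slowly, using little control effort.

**Related Work.** Context-triggered synthesis was introduced in [2] and combined with robust MPC in [1]. These methods avoid grids and give sufficient conditions. Liu [4] proves completeness up to a margin with grids, and [5] abstracts almost-sure synthesis by finite stochastic games built from the noise support. We use both ideas. Grids can be reduced or avoided for incrementally stable systems with finitely many inputs [6], for systems with a good low-order model [7], and for systems with known exact symmetries [8, 9]. We assume none of these. Systems of few quadratic constraints can be solved in time polynomial in the dimension [10–12], but a control problem imposes new constraints at every step of an infinite game. To our knowledge, no polynomial bound in the dimension was known for our problem.

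Our symmetry theorem draws on operator theory. Lemma 4 is a finite-dimensional form of the convexity of the joint essential numerical range [16], proved with Blackwell's averaging argument [17]. Lemma 6 follows the idea of Berg's gradual exchange [13] and of quasicentral approximate units [14]. Almost central unitary paths between nearby pure states appear in [15]. We need a constructive version that is uniform over all matrices, vectors and dimensions. The error feedback is that of tube MPC [18].

**Contributions.** Under Assumption 1, which involves the parameters $p$ and $\gamma$, we obtain the following.

▷ We construct a finite abstraction, of size independent of $n$, that is sound for all LTL specifications and complete up to the margin $\delta$ (Theorem 10).

▷ For fixed $p,\gamma,\delta$ and specification, both synthesis and each step of the controller take $O(n^3)$ operations.

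▷ Reach-avoid-stay tasks that are realizable with margin in the worst case can be met with a number of off-target steps independent of $n$ (Corollary 11).

We also show that cube-shaped disturbance sets and the absence of a stabilizing gain are real obstructions (Proposition 12). Our size bound is a tower of exponentials of fixed height in $p,\gamma,1/\delta$. The result settles the dependence on the dimension and is not a practical algorithm.

**Outline.** Section 2 states the problem. Section 3 constructs approximate symmetries, and Section 4 builds the finite game. Section 5 proves soundness and completeness. Section 6 gives lower bounds, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[S,T]=ST-TS$. A *contraction* is a matrix of norm at most one. A *normalized quadratic* is a function $q(x)=x^\top Mx+b^\top x+c$ with $\|M\|,|b|,|c|\le1$. It is $3R$-Lipschitz on the ball of radius $R\ge1$.

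The system is
$$x_{k+1}=Ax_k+Bu_k+Cw_k, \tag{1}$$
with state constraint $X$, input constraint $U$, a given $x_0\in X$, and i.i.d. disturbances $w_k\in W$ with law $\mathbb P_w$.

**Assumption 1.** The following hold for integers $p,\gamma\ge1$.

1. $X$, $U$ and $W$ are the sets $\{g_X\le0\}$, $\{g_U\le0\}$ and $\{g_W\le0\}$. Each of these three functions is a maximum of normalized quadratics, one of which is $|\cdot|^2-1$. Each state proposition is a set $\mathcal T_j=\{g_j\le0\}$ with $g_j$ a normalized quadratic. At most $p$ quadratics occur in total.
2. $\|A\|,\|B\|,\|C\|\le\gamma$, and a gain $K$ is given with $\|K\|\le\gamma$ and $\sum_{i\ge0}\|(A+BK)^i\|\le\gamma$.
3. The quadratics in $g_W$ are convex, $g_W(0)\le-1/\gamma$, and the support of $\mathbb P_w$ is $W$. The matrix $C$ is injective, so $w_k$ is known at time $k+1$.

Physical scales are absorbed into the matrices. The feedback $Kx$ need not respect the input constraint, and $A$ need not be stable. The quadratics may have full rank and need not commute. Boolean combinations of propositions give ellipsoids, polyhedra with few facets, and their complements.

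### 2.1 Temporal Logic Specifications

**Propositions and labels.** Let $\mathtt{AP}_S$ be the set of state propositions and $\mathtt{AP}_O$ a finite set of observation propositions. For $\theta\ge0$, let $L_\theta(x)$ consist of all $l\subseteq\mathtt{AP}_S$ such that $g_j(x)\le\theta$ for $\mathcal T_j\in l$ and $g_j(x)>-\theta$ for $\mathcal T_j\notin l$. The only element of $L_0(x)$ is the true label $L(x)$.

**Specifications.** A specification $\phi$ is an LTL formula over $\mathtt{AP}_S\cup\mathtt{AP}_O$. We fix an equivalent deterministic parity automaton $\mathcal P$ with $|\mathcal P|$ states [19]. It accepts when the largest priority seen infinitely often is even.

### 2.2 Problem Formulation

At time $k$ the environment chooses a context $o_k\subseteq\mathtt{AP}_O$, and then the policy chooses $u_k$. Both are Borel functions of the history. Unlike the formal problem in [1], this lets policies use memory and lets the environment react to the trajectory.

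**Definition 2.** A run satisfies $\phi$ *with margin* $\theta$ if $g_X(x_k)\le-\theta$ and $g_U(u_k)\le-\theta$ for all $k$, and every trace $(l_k\cup o_k)_k$ with $l_k\in L_\theta(x_k)$ satisfies $\phi$. The specification is *almost surely $\theta$-realizable* if some policy achieves this with probability one against every environment. It is *surely $\theta$-realizable* if some policy achieves this for all sequences of contexts and of disturbances in $W$.

Thus $0$-realizability is ordinary realizability under the constraints.

**Problem 3.** Given the system, $\phi$, $\delta>0$ and one of the two semantics, either return a policy that $0$-realizes $\phi$, or correctly report that $\phi$ is not $\delta$-realizable.

### 2.3 Conventions

Let $n$ be the largest of the state, input and disturbance dimensions. We pad all matrices with zeros to size $n\times n$. The quadratics ignore the new coordinates, except that $|\cdot|^2-1$ is taken on $\mathbb R^n$. Dropping the new coordinates of an input or disturbance leaves (1) unchanged and does not increase $g_U$ or $g_W$. Padding therefore does not change the problem.

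All tolerances, including $\delta$, are reciprocals of positive integers. *Bounded* means bounded by an elementary function of the stated parameters and reciprocal tolerances, independently of $n$ and of the matrix entries. To *compute* means to use a bounded number of matrix products, Gaussian eliminations (including Lagrange's reduction of a quadratic form), and approximate normalizations of vectors. This takes a bounded multiple of $n^3$ arithmetic operations and square roots. For rational data and fixed parameters it also takes polynomial time in the bit model. Choices are made by fixed rules, so all resulting maps are Borel.

## 3. Approximate Symmetries via Quadratic Tests

### 3.1 Orthogonal Copies

We first show that every vector orthogonal to a certain small subspace has approximate copies in new directions.

**Lemma 4.** Let $M_1,\dots,M_m$ be a list of contractions that contains $I$ and is closed under transposition. Put $\mu(x)=(x^\top M_ix)_{i\le m}$. Let $b_1,\dots,b_m$ be vectors, $J\ge1$ an integer, $\zeta$ a tolerance, and $\varepsilon=\zeta^2/(20m)$. One can compute subspaces $E_0\subseteq\dots\subseteq E_J$ of bounded dimension, with $b_i\in E_0$ and $M_iE_j\subseteq E_{j+1}$, that have the following property.

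Given $\tau\in[-1,1]^m$ and at most $2m$ vectors, one can compute $h$ with $|h|\le1$ that is orthogonal to these vectors and to $E_J$. If $\|\tau-\mu(a)\|_\infty\le\varepsilon$ for some $a\perp E_0$ with $|a|\le1$, then $\|\mu(h)-\tau\|_\infty\le\zeta$.

*Proof.* Let $\Theta$ be a rational grid in the $\ell_1$ unit ball of $\mathbb R^m$ that is $\varepsilon$-dense in the $\ell_1$ norm. Let $M(\theta)$ be the symmetric part of $\sum_i\theta_iM_i$. For $N\ge1$, let $t_N(\theta)$ be the least $t\in\{0,\varepsilon,\dots,1\}$ for which $M(\theta)-tI$ has fewer than $N$ positive eigenvalues. This is nonincreasing in $N$. Put
$$\kappa=(3m/\zeta)^2,\qquad \chi=m^J(m+|\Theta|)+2m+m\kappa+1 .$$
The integer $\sum_{\theta\in\Theta}t_N(\theta)/\varepsilon$ can decrease at most $|\Theta|/\varepsilon$ times. Hence some $N=\chi^i$ with $i\le|\Theta|/\varepsilon$ satisfies $t_N=t_{\chi N}=:t$ on $\Theta$.

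Lagrange's reduction writes the form of $M(\theta)-t(\theta)I$ as a linear combination of squares $(v^\top x)^2$ with fewer than $N$ positive coefficients. Let $E_0$ be spanned by the $b_i$ and by the vectors $v$ with positive coefficient, over all $\theta\in\Theta$. Put $E_{j+1}=\sum_iM_iE_j$. Then $\dim E_J\le m^J(m+|\Theta|)N$, and
$$\theta^\top\mu(a)\le t(\theta)\qquad\text{for }\theta\in\Theta,\ a\perp E_0,\ |a|\le1. \tag{2}$$

Conversely, for each $\theta\in\Theta$, every subspace $Z$ of codimension less than $\chi N$ contains a vector $h$ with
$$|h|\le1,\qquad \theta^\top\mu(h)\ge t(\theta)-2\varepsilon. \tag{3}$$
If $t(\theta)=0$, take $h=0$. Otherwise $M(\theta)-(t(\theta)-\varepsilon)I$ has at least $\chi N$ positive eigenvalues. Its form is therefore positive at some $h\in Z$, which Lagrange's reduction finds. Scale this vector so that $1-\varepsilon\le|h|^2\le1$.

We now choose $h_1,\dots,h_\kappa$ in turn. Let $\rho_s=\sum_{r\le s}(\tau-\mu(h_r))$. Choose $\theta\in\Theta$ within $\varepsilon$ of $\rho_s/\|\rho_s\|_1$, arbitrarily if $\rho_s=0$. Take $h_{s+1}$ as in (3), orthogonal to $E_J$, to the given vectors, and to all $M_ih_r$ with $r\le s$. These are fewer than $\chi N$ conditions.

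If $\tau$ satisfies the hypothesis, then (2) and (3) give
$$\rho_s^\top(\tau-\mu(h_{s+1}))\le5\varepsilon\|\rho_s\|_1\le10\varepsilon ms.$$
Hence $|\rho_{s+1}|^2\le|\rho_s|^2+20\varepsilon ms+4m$. Summing gives $|\rho_\kappa/\kappa|^2\le10\varepsilon m+4m/\kappa\le\zeta^2$. Put $h=\kappa^{-1/2}\sum_sh_s$. All cross terms vanish, so $|h|\le1$ and $\mu(h)=\tau-\rho_\kappa/\kappa$. ∎

For $j<J$ we use the orthogonal decomposition
$$x=c_j+r_j+a_j,\qquad c_j\in E_j,\quad r_j\in E_{j+1}\cap E_j^\perp,\quad a_j\perp E_{j+1}. \tag{4}$$
Here $\sum_{j<J}|r_j|^2\le|x|^2$ and $c_j^\top M_ia_j=a_j^\top M_ic_j=0$.

**Lemma 5 (Sampling).** Given $m$ normalized quadratics $q_i$ and a tolerance $\zeta$, one can compute a set $\mathcal S$ of boundedly many vectors of norm at most $\sqrt2$ such that, for every $|x|\le1$, some $x'\in\mathcal S$ satisfies $|q_i(x)-q_i(x')|\le\zeta$ for all $i$.

*Proof.* Apply Lemma 4 to the matrices of the $q_i$, their transposes, $I$, and the linear parts of the $q_i$. Use tolerance $\zeta'=\zeta/8$ and $J=\zeta'^{-2}$. Let $\mathcal S$ consist of the sums $c+h_\tau$, where $c$ ranges over a $\zeta'$-net in the unit ball of $E_{J-1}$, and $h_\tau$ is the output for $\tau$ in an $\varepsilon$-grid of $[-1,1]^{m'}$. Here $m'$ is the length of the enlarged list.

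Given $x$, choose $j$ with $|r_j|\le\zeta'$. Then $q_i(x)$ is within $3\zeta'$ of $q_i(c_j+a_j)=q_i(c_j)+a_j^\top M_ia_j$. Likewise, $q_i(c+h_\tau)=q_i(c)+h_\tau^\top M_ih_\tau$. Choosing $c$ near $c_j$ and $\tau$ near $\mu(a_j)$ gives a total error of at most $3\zeta'+3\zeta'+\zeta'+\varepsilon\le\zeta$. ∎

### 3.2 Rotating a Vector onto Its Copy

A *word* $\omega$ in a list of matrices is a finite sequence of its entries. It acts as their product, and the empty word acts as $I$.

**Lemma 6.** For every $p$ and tolerance $\eta$ there are $D$ and $\zeta$, with $D$ and $1/\zeta$ bounded, such that the following holds. Take a list of at most $p$ contractions that is closed under transposition. Suppose $|a|,|h|\le1$ and
$$h^\top\omega a=0,\qquad |a^\top\omega a-h^\top\omega h|\le\zeta$$
for all words of length at most $2D$. Then one can compute a $4$-Lipschitz path of orthogonal matrices $\Gamma(s)$, $s\in[0,1]$, with
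$$\Gamma(0)=I,\qquad|\Gamma(1)a-h|\le\eta,\qquad\|[\Gamma(s),T]\|\le\eta$$
for every $T$ in the list. The path fixes every vector orthogonal to all $\omega a$ and $\omega h$ with $|\omega|\le D$.

*Proof.* Put $\ell=88p/\eta$ and $\lambda_i=\eta^24^{-i}$ for $1\le i\le\ell$. Let $\lambda=\lambda_\ell$ and $\zeta=\lambda/2$, and let $D$ be least with $\beta:=2^{-D}\le\eta\lambda/40$.

Let $\Phi_a$ have columns $\Phi_ae_\omega=(2p)^{-|\omega|}\omega a$, indexed by the words of length at most $D$, and define $\Phi_h$ likewise. Since $\sum_\omega(2p)^{-2|\omega|}\le4/3$, both have squared norm at most $4/3$. For the same reason, $G=\Phi_a^\top\Phi_a$ satisfies $\|\Phi_h^\top\Phi_h-G\|\le\lambda$. Thus, for $\Phi\in\{\Phi_a,\Phi_h\}$ and any real function $\psi$,
$$\|\Phi\,\psi(G)\|^2\le\sup_{t\ge0}\,(t+\lambda)\psi(t)^2. \tag{5}$$
Define
$$H_i=(G+\lambda_iI)^{-1},\qquad S_i=\Phi_hH_i\Phi_a^\top,\qquad S=\frac1\ell\sum_{i=1}^\ell S_i.$$
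By (5), $\|\Phi H_i^{1/2}\|\le1$ and $\|\Phi H_i\|\le\lambda_i^{-1/2}$. In particular, $\|S\|\le1$.

1) *$S$ nearly maps $a$ to $h$.* From $a=\Phi_ae_\emptyset$ we get $S_ia=h-\lambda_i\Phi_hH_ie_\emptyset$, so $|S_ia-h|\le\sqrt{\lambda_i}$. Similarly, $|S_i^\top h-a|\le\sqrt{\lambda_i}+\lambda/\sqrt{\lambda_i}\le2\sqrt{\lambda_i}$. Averaging, and using the orthogonality hypothesis, gives
$$|Sa-h|+|S^\top h-a|\le\eta,\qquad Sh=S^\top a=0. \tag{6}$$

2) *$S$ nearly commutes with the list.* For an entry $T$, let $\Lambda_Te_\omega=2p\,e_{T\omega}$ if $|\omega|<D$, and $\Lambda_Te_\omega=0$ otherwise. Then $\|\Lambda_T\|\le2p$. Only words of length $D$ contribute to $T\Phi-\Phi\Lambda_T$, so its norm is at most $\beta$.

Write $\Lambda=\Lambda_T$ and $\Lambda'=(\Lambda_{T^\top})^\top$. Both $G\Lambda$ and $\Lambda'G$ are within $\beta\|\Phi_a\|$ of $\Phi_a^\top T\Phi_a$, so $\|G\Lambda-\Lambda'G\|\le3\beta$. Also, $[T,S_i]$ is within $2\beta\lambda_i^{-1/2}$ of $\Phi_h(\Lambda H_i-H_i\Lambda')\Phi_a^\top$, and
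$$\Lambda H_i-H_i\Lambda'=\lambda_iH_i(\Lambda-\Lambda')H_i+H_i(G\Lambda-\Lambda'G)H_i .$$
With $Y_i=\sqrt{\lambda_i}\,\Phi_hH_i$ and $Z_i=\sqrt{\lambda_i}\,\Phi_aH_i$, we obtain
$$\big\|[T,S_i]-Y_i(\Lambda-\Lambda')Z_i^\top\big\|\le5\beta/\lambda.$$
By (5), both $\|\sum_iY_iY_i^\top\|$ and $\|\sum_iZ_iZ_i^\top\|$ are at most
$$\sup_{t\ge0}\sum_i\frac{\lambda_i(t+\lambda)}{(t+\lambda_i)^2}\le\sup_{t'>0}\sum_i\min\Big(\frac{\lambda_i}{t'},\frac{t'}{\lambda_i}\Big)\le\frac83 .$$
The sum $\sum_iY_i(\Lambda-\Lambda')Z_i^\top$ is the product of a block row, a block diagonal matrix and a block column. Its norm is therefore at most $\frac83\cdot4p\le11p$, independently of $\ell$. Hence
$$\|[T,S]\|\le11p/\ell+5\beta/\lambda\le\eta/4.$$

3) *The path.* The skew matrix $\Omega=S-S^\top$ has norm at most $2$. Since the list is closed under transposition, $\|[T,\Omega]\|\le\eta/2$. Put
$$\Gamma(s)=(I-s\Omega)^{-1}(I+s\Omega)=2(I-s\Omega)^{-1}-I.$$
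These matrices are orthogonal. As $\|(I-s\Omega)^{-1}\|\le1$, the Lipschitz and commutator bounds follow. By (6),
$$|\Gamma(1)a-h|\le|(I+\Omega)a-(I-\Omega)h|\le\eta.$$
Finally, $\Omega$ vanishes on vectors orthogonal to the columns of $\Phi_a$ and $\Phi_h$. ∎

### 3.3 Boundedly Many Approximate Orbits

**Definition 7.** Let $\mathcal D$ be a list of contractions and vectors. An *$\eta$-symmetry* of $\mathcal D$ is an orthogonal matrix $V$ that fixes every vector of $\mathcal D$ and satisfies $\|[V,T]\|\le\eta$ for every matrix $T$ of $\mathcal D$.

Inverses of $\eta$-symmetries are $\eta$-symmetries, and tolerances add under products. If $\mathcal D$ contains the matrix and linear part of a quadratic $q$, then
$$|q(Vx)-q(x)|\le\eta|x|^2. \tag{7}$$

**Theorem 8 (Approximate Symmetries).** For every $p$ and tolerance $\eta$ there are $m$ and $\xi$, with $m$ and $1/\xi$ bounded, such that the following holds. From any list $\mathcal D$ of at most $p$ contractions and vectors, one can compute a list $Q$ of at most $m$ normalized quadratics. Whenever $|x|,|y|\le1$ and $\|Q(x)-Q(y)\|_\infty\le\xi$, one can compute an $8$-Lipschitz path $\Gamma(s)$, $s\in[0,1]$, of $\eta$-symmetries of $\mathcal D$ with
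$$\Gamma(0)=I,\qquad|\Gamma(1)x-y|\le\eta.$$

*Proof.* Add the transposes to the list, put $\eta'=\eta/5$, and take $D,\zeta$ from Lemma 6 for $2p$ and $\eta'$. Apply Lemma 4 to the words of length at most $2D$ and the vectors of $\mathcal D$, with tolerance $\zeta/2$ and $J=2/\eta'^2$. Let $d_0\ge1$ be the resulting bound on $\dim E_J$, and let $P_j$ be the orthogonal projection onto $E_{j+1}^\perp$. The list $Q$ consists of

- the forms $x^\top P_j\omega P_jx$, for $j<J$ and $|\omega|\le2D$;
- the functions $e^\top x$, for $e$ in an orthogonal basis of $E_J$ with $\frac12\le|e|\le1$.

Put $\xi=\min\{\zeta/2,\eta'/(2d_0)\}$.

Given $x$ and $y$, choose one index $j<J$ for which the decompositions (4), written $x=c+r+a$ and $y=c'+r'+a'$, satisfy $|r|^2+|r'|^2\le2/J=\eta'^2$. The linear tests give $|c-c'|\le\eta'$. The quadratic tests give $\|\mu(a)-\mu(a')\|_\infty\le\zeta/2$.

Lemma 4 with $\tau=\mu(a)$ yields $h$ orthogonal to $E_J$ and to all $\omega a$ and $\omega a'$ with $|\omega|\le2D$. Lemma 6 then applies to $(a,h)$ and to $(a',h)$, giving paths $\Gamma_1$ and $\Gamma_2$. Both fix $E_j$ pointwise, because $\omega^\top E_j\subseteq E_{j+1}$ is orthogonal to $a$, $a'$ and $h$.

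Thus $\Gamma=\Gamma_2^\top\Gamma_1$ is an $8$-Lipschitz path of $2\eta'$-symmetries that fixes $c$, and $|\Gamma(1)a-a'|\le2\eta'$. Therefore
$$|\Gamma(1)x-y|\le|c-c'|+|r|+|r'|+2\eta'\le\eta. \qquad∎$$

## 4. Linear Systems to Finite Games

### 4.1 The Abstract Graph

We use Theorem 8 at two scales. Put
$$R=12\gamma^2,\qquad\eta=\delta/(10^5\gamma^6).$$

- *Coarse scale.* Let $\mathcal D_1$ consist of $A/\gamma$, $B/\gamma$, $C/\gamma$ and the matrices and linear parts of the $p$ quadratics. Theorem 8 with tolerance $\eta$ gives $Q_1$ and $\xi_1$.
- *Fine scale.* Let $\mathcal D_2$ be $\mathcal D_1$ together with the matrices and linear parts of $Q_1$. Theorem 8 with tolerance $\eta_2=\frac\eta2\min\{\eta,\xi_1\}$ gives $Q_2$ and $\xi_2$.

Define the pseudometric $d(y,y')=\|Q_2(y/R)-Q_2(y'/R)\|_\infty$.

An *input pair* $(y,v)$ has start $y$ and end $Ay+Bv$. A *disturbance pair* $(y,w)$ has start $y$ and end $y+Cw$. Two pairs of the same kind *match* if their starts, and also their ends, are within $d$-distance $\xi_2/3$.

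For each kind, apply Lemma 5 in $\mathbb R^{2n}$ to the pair divided by $3\gamma$, with tolerance $\min\{\xi_2/3,\eta/(9\gamma^2)\}$. Use the quadratics $Q_2(\text{start}/R)$ and $Q_2(\text{end}/R)$. Add those of $g_X(y)$ and $g_U(v)$ for input pairs, or of $g_W(w)$ for disturbance pairs, each divided by $9\gamma^2$. All of these are normalized.

The graph $\mathcal G$ has the following vertices:

- the sampled input pairs with $g_X(y)\le-\delta/2$ and $g_U(v)\le-\delta/2$;
- the sampled disturbance pairs with $g_W(w)\le3\eta$;
- an initial vertex, whose end is $x_0$.

Edges lead from the initial and disturbance vertices to input vertices, and from input vertices to disturbance vertices. An edge is present when the end of its source is within $d$-distance $2\xi_2/3$ of the start of its target.

All starts and ends have norm at most $10\gamma^2$. Lemma 5 gives the following matching property.

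**(M)** Every input pair with $g_X(y),g_U(v)\le-3\delta/4$ is matched by a vertex. So is every disturbance pair with $|y|\le2\gamma$, $|w|\le1$ and $g_W(w)\le2\eta$.

In particular, every input vertex has a successor. The graph depends neither on $\phi$ nor on $\mathbb P_w$ beyond its support.

### 4.2 The Game

A round of the game $\mathcal G_\phi$ begins at a pair $(\nu,z)$, where $\nu$ is the initial vertex or a disturbance vertex, and $z$ is a state of $\mathcal P$. The first round begins at the initial vertex and initial state.

1. The environment chooses a context $o$ and a label $l\in L_{\delta/2}(\operatorname{end}\nu)$. The automaton reads $l\cup o$.
2. The controller chooses a successor of $\nu$. If there is none, play enters a losing sink.
3. A successor of that input vertex is chosen: uniformly at random in the almost-sure semantics, and by the environment in the sure semantics.

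Positions inherit their priorities from $\mathcal P$. The controller *wins* if it can ensure acceptance almost surely or surely, respectively.

We use two standard facts. A finite parity game is won by one of the players with a memoryless strategy [19]. In a finite turn-based stochastic parity game, both players have optimal pure memoryless strategies [20].

## 5. Realizing Plays via a Moving Frame

### 5.1 The Interface

The interface couples a run of (1) to a path in $\mathcal G$. It stores a vertex $\nu$, an orthogonal *frame* $V=\Gamma(s)F$, and a *virtual state* $y$ with
$$|y|\le10\gamma^2,\qquad d(y,\operatorname{end}\nu)\le\xi_2/3. \tag{8}$$
The real state will stay close to $Vy$. Initially $\nu$ is the initial vertex, $y=x_0$, $\Gamma\equiv I$, $s=1$ and $F=I$.

If $y'$ is the start of a successor of $\nu$, then $d(y,y')\le\xi_2$. Theorem 8 gives an $\eta_2$-symmetry $O$ of $\mathcal D_2$ with $|Oy'-y|\le R\eta$. To *jump to $y'$* means to replace $(F,y)$ by $(FO,y')$. This moves $Vy$ by at most $R\eta$.

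At time $k$, set $e_k=x_k-Vy$ and perform three steps.

**Step 1 (input).** Use one of two modes.

- *Follow* a given successor $(y',v)$ of $\nu$: jump to $y'$, move to that successor, and apply $u_k=Vv+Ke_k$.
- *Record* a given input $u_k$: put $v=V^\top(u_k-Ke_k)$ and move to a vertex matching $(y,v)$.

Then replace $y$ by $Ay+Bv$.

**Step 2 (disturbance).** Before $w_k$ is known, a successor $(y',w')$ of the current vertex is *proposed*. Let $V'$ be the frame that a jump to $y'$ would produce. If
$$|Cw_k-CV'w'|\le7\gamma^2\eta, \tag{9}$$
jump to $y'$, put $w=w'$, and move to the proposed vertex. Otherwise put $w=V^\top w_k$ and move to a vertex matching $(y,w)$. Then replace $y$ by $y+Cw$.

**Step 3 (unwinding).** Decrease $s$ by $\eta$. If now $s=0$, *reset*: use Theorem 8 at the coarse scale to obtain a new path $\Gamma$ with $|\Gamma(1)y-Fy|\le R\eta$, and set $s=1$ and $F=I$.

Step 3 is the reason for the two scales. A jump may rotate the frame by a large angle, so jumps cannot be undone one at a time at low speed. The reset replaces all jumps of the last $1/\eta$ steps by a single path of length at most $8$.

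**Lemma 9.** Suppose that $g_X(x_k),g_U(u_k)\le-\delta$ whenever an input is recorded. Then the interface is well defined and moves along edges of $\mathcal G$. Moreover:

1. Let $q$ be one of the $p$ quadratics and $y$ the virtual state at the beginning of time $k$. If $|y'|\le R$ and $d(y,y')\le\xi_2$, then $|q(x_k)-q(y')|\le\delta/4$. Also, $|q(u_k)-q(v)|\le\delta/4$.
2. There is $p_0>0$ such that, whatever the past and the proposal, (9) holds with conditional probability at least $p_0$.

*Proof.* At most $2/\eta$ jumps occur between resets. Hence $F$ is always a $\min\{\eta,\xi_1\}$-symmetry of $\mathcal D_2$, and both $V$ and $V'$ are $2\eta$-symmetries of $\mathcal D_1$. By (7), $\|Q_1(Fy/R)-Q_1(y/R)\|_\infty\le\xi_1$, so each reset is possible.

We prove by induction that (8) holds and that
$$e_{k+1}=(A+BK)e_k+\rho_k,\qquad|\rho_k|\le150\gamma^3\eta. \tag{10}$$
Since $e_0=0$, the earlier instances of (10) give $|e_k|\le150\gamma^4\eta$ and $|Ke_k|\le150\gamma^5\eta\le1$.

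From $x_k=Vy+e_k$ and (7), we get $|q(x_k)-q(y)|\le3R|e_k|+2R^2\eta$. A fine symmetry carrying $y'$ near $y$ gives $|q(y)-q(y')|\le4R^2\eta$. The sum is at most $6264\gamma^6\eta\le\delta/4$. In both modes $u_k=Vv+Ke_k$, and one of $u_k,v$ has norm at most $1$. Hence $|q(u_k)-q(v)|\le6|Ke_k|+8\eta\le\delta/4$. This proves assertion 1 at time $k$.

A recorded input therefore has $g_X(y),g_U(v)\le-3\delta/4$, so (M) supplies a vertex. In both modes the pair used in Step 1 has $|y|,|v|\le1$, so Step 2 begins with $|y|\le2\gamma$. If (9) fails, then $|w|\le1$ and $g_W(w)\le2\eta$, so (M) applies again. By (8) and the triangle inequality, a matching vertex is a successor. Every move restores (8).

It remains to bound $\rho_k$. Note that a disturbance vertex has $|w'|^2\le1+3\eta\le3/2$. The contributions are as follows.

| Source | Bound |
|---|---|
| Jump in Step 1, multiplied by $A$ | $\gamma R\eta$ |
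| Commuting $V$ with $A$ and $B$ | $4\gamma\eta$ |
| Jump in Step 2 | $R\eta$ |
| Mismatch in (9), and commuting the frame with $C$ | $11\gamma^2\eta$ |
| Decreasing $s$ | $8R\eta$ |
| Reset | $R\eta$ |

Their sum is at most $147\gamma^3\eta$, which proves (10).

For assertion 2, (7) gives $g_W(V'w')\le6\eta$. By convexity and $g_W(0)\le-1/\gamma$, the vector $w^*=V'w'/(1+6\gamma\eta)$ satisfies $g_W(w^*)\le0$. Hence $|Cw^*-CV'w'|\le6\gamma^2\eta$. Dropping the padded coordinates of $w^*$ gives a point of the support of $\mathbb P_w$, and (9) holds whenever $w_k$ is within $\eta$ of that point. By compactness, balls of radius $\eta$ centred in the support have probabilities bounded below by some $p_0>0$. ∎

### 5.2 Soundness and Completeness

**Theorem 10 (Dimension-Free Abstraction).** There is an elementary function $f=f(p,\gamma,1/\delta)$ such that, under Assumption 1, the graph $\mathcal G$ has at most $f$ vertices and is computed in at most $fn^3$ operations. For rational data and fixed $p,\gamma,\delta$, it is computed in polynomial time. For every LTL specification $\phi$, and in either semantics:

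1. If the controller wins $\mathcal G_\phi$, then $\phi$ is $0$-realizable by a policy that uses at most $fn^3$ operations per step, besides table look-ups.
2. If $\phi$ is $\delta$-realizable, then the controller wins $\mathcal G_\phi$.

Solving $\mathcal G_\phi$, whose size is independent of $n$, therefore solves Problem 3.

*Proof.* The graph comes from two applications each of Theorem 8 and Lemma 5. A step of the interface computes at most three paths from Theorem 8 and searches the vertex list. This gives the bounds on size and cost.

For the almost-sure semantics, call a play *fair* if, at each random position that it visits infinitely often, it takes every edge infinitely often. Fix a memoryless strategy of one player. An *end component* is a set of positions that is strongly connected under the remaining edges and closed under random edges and under that strategy. The positions visited infinitely often by a fair play consistent with the strategy form an end component. Inside an end component, the other player almost surely visits every position infinitely often by choosing uniformly among the edges that stay in it.

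1) Let $\sigma$ be a memoryless winning strategy. Run the interface, treat $(L(x_k),o_k)$ as the environment's move, and follow the edge chosen by $\sigma$. At each position where a disturbance vertex is to be chosen, propose its successors in cyclic order over successive visits.

By Lemma 9, $L(x_k)\in L_{\delta/2}(\operatorname{end}\nu)$, so the environment's move is legal. No play consistent with $\sigma$ reaches the sink. The same lemma and the definition of input vertices give $g_X(x_k),g_U(u_k)\le-\delta/4$. The constraints therefore hold, and the automaton reads the true trace. This proves the claim in the sure semantics.

In the almost-sure semantics, each proposal is accepted with conditional probability at least $p_0$. By the conditional Borel–Cantelli lemma, the play is almost surely fair. Suppose the end component of a fair play had odd largest priority. The environment could then reach it with positive probability and win there, contradicting the choice of $\sigma$. Hence $\phi$ holds almost surely.

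2) Let $\pi$ be a policy that $\delta$-realizes $\phi$, and suppose that the controller does not win. Then the environment has a memoryless strategy $\sigma'$ that wins in the sure game or, in the stochastic game, leaves the controller no almost-surely winning strategy. Run the interface with labels and contexts chosen by $\sigma'$, and record the inputs of $\pi$. By Lemma 9,
$$L_{\delta/2}(\operatorname{end}\nu)\subseteq L_\delta(x_k).$$
Thus, whenever the run satisfies $\phi$ with margin $\delta$, the interface produces a play that is consistent with $\sigma'$ and won by the controller.

In the sure semantics, propose the edge chosen by $\sigma'$ and choose $w_k\in W$ satisfying (9), as Lemma 9 allows. The resulting play contradicts the choice of $\sigma'$.

In the almost-sure semantics, propose successors uniformly using independent random seeds. For fixed seeds, the contexts are Borel functions of the history, so they define an environment. If a margin constraint fails, let the context be constant from then on. By Fubini's theorem, the play is almost surely won by the controller. Each random edge is taken with conditional probability at least $p_0/f$, so the play is also almost surely fair.

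Let $Z$ be the set of positions visited with positive probability. It is closed under $\sigma'$ and under all random edges. Every position of $Z$ lies on a fair winning play contained in $Z$. It therefore has a path in $Z$ to an end component whose largest priority is even. By choosing uniformly among successors in $Z$, the controller reaches such a component almost surely, and it then wins almost surely inside it. This contradicts the choice of $\sigma'$. ∎

The theorem also bounds the duration of the context-triggered reach-avoid-stay tasks of [1]. Let $\mathcal K$ and $\mathcal R$ be Boolean combinations of observation and state propositions, respectively.

**Corollary 11.** Under Assumption 1, suppose that $\phi$ is surely $\delta$-realizable and implies $\Diamond\square\mathcal K\Rightarrow\Diamond\square\mathcal R$. Under the policy of Theorem 10, every time interval on which $\mathcal K$ holds contains at most $f|\mathcal P|$ times with $x_k\notin\mathcal R$.

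*Proof.* Otherwise two such times begin at the same pair $(\nu,z)$. The environment could repeat the rounds between them forever. This gives a play consistent with $\sigma$ that satisfies $\Diamond\square\mathcal K$ and violates $\Diamond\square\mathcal R$, a contradiction. ∎

## 6. Limits of Dimension-Free Synthesis

Boxes of fixed dimension, such as those in the simulations of [1], fit Assumption 1. We now show that boxes of growing dimension cannot be admitted unless P = NP, and that the stabilizing gain cannot be dropped.

**Proposition 12.**

1. Suppose that $W$ may be the cube $\{\|w\|_\infty\le n^{-1/2}\}$, with the requirements on all other data unchanged. For some fixed $p,\gamma,\delta$, it is coNP-hard to distinguish $\delta$-realizable instances from instances that are not $0$-realizable. This holds in both semantics, with $\phi=\square\mathcal T$ and $\mathcal T$ convex.
2. Suppose that the bound on $\sum_i\|(A+BK)^i\|$ is dropped. For some fixed $p,\gamma,\delta$, there are systems of every dimension $n\ge2$ for which any graph with properties 1 and 2 of Theorem 10 in the sure semantics has at least $n$ vertices.

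*Proof.* In both parts, $X$ and $U$ are unit balls and $B=K=0$.

1) There is $\alpha\in(0,1]$ such that, given a graph of maximum degree three on $n$ vertices and a number $t\in[0,3n/2]$, it is NP-hard to distinguish maximum cut at least $t+\alpha n$ from maximum cut at most $t$ [21]. Adding isolated vertices and decreasing $\alpha$ by a constant factor, we may take $n$ to be a square.

Let $\mathcal L$ be the graph Laplacian, so $\|\mathcal L\|\le6$. Take $A=0$, $C=I/2$, $x_0=0$, and $\mathcal T=\{g\le0\}$ with
$$g(x)=\frac{x^\top\mathcal Lx}{6}-\frac{t+\alpha n/2}{6n}.$$
The maximum of $x^\top\mathcal Lx$ over $CW$ is attained at a vertex and equals the maximum cut divided by $n$. If the cut is at most $t$, the input $u=0$ realizes $\square\mathcal T$ with any margin $\delta\le\alpha/12$. If it is at least $t+\alpha n$, then $x_1\notin\mathcal T$ with positive probability under every policy.

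2) Let $A$ be the cyclic shift of coordinates, with no disturbance. Let $x_0$ be half the first unit vector, let $\mathcal T$ say that the first coordinate is at least $1/4$, and put $\delta=1/8$. Then $\mathcal T$ holds exactly at the multiples of $n$, and $\bigcirc\Diamond\mathcal T$ is $\delta$-realizable.

By completeness the controller wins the corresponding game. On a graph with $N$ vertices, a memoryless winning strategy produces $\mathcal T$ at one of the times $1,\dots,N$. That statement is itself an LTL formula, so by soundness it holds for the real system. Hence $N\ge n$. ∎

## 7. Conclusions

For linear systems with few quadratic constraints and a bounded stabilizing response, as in Assumption 1, reactive LTL synthesis at a fixed margin reduces to a finite game whose size does not depend on the dimension. One graph serves every specification and both semantics, and completeness holds against arbitrary history-dependent policies. The reduction uses approximate symmetries that all such systems have, and it fails for high-dimensional cubes of disturbances unless P = NP. We have not determined the optimal dependence on $p$, $\gamma$ and $\delta$, and ours would have to be reduced greatly before the construction could be implemented.
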